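\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,framed,cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{definition}{{\bf Definition}}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\ND}{\mathrm{ND}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Inference in Binary Credal Polytrees under Epistemic Irrelevance is EXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of exact inference in credal networks under epistemic irrelevance. A credal network is a Bayesian network whose local probabilities are only known to lie in given sets. Under strong independence, inference on polytrees with binary variables takes polynomial time, and it has been an open problem whether the same holds under epistemic irrelevance. We prove that this problem is EXP-complete. The lower bound needs no evidence, no zero probabilities, at most two parents per node, and only one imprecise node that is not a root. It also holds under the symmetric notion of epistemic independence. By the time hierarchy theorem, no polynomial-time algorithm exists. The proof has two new parts. We first show that one imprecise edge, placed beside a collection of roots, encodes an exponentially large system of linear equations. We then show that a tree of binary nodes can read off the acceptance probability of an arbitrary Boolean circuit.
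\end{abstract}

\section{Introduction}

Bayesian networks describe a joint distribution by a graph and a list of small conditional probability tables. Much of their usefulness comes from the fact that a simple graph makes inference easy. On a polytree, that is, a graph with no undirected cycle, message passing computes every marginal in polynomial time~\cite{pearl}.

Tables that are learned from limited data, or elicited from experts, are not known exactly. A credal network replaces each local distribution by a convex set of distributions~\cite{cozman}. Inference then asks for the largest or smallest probability of an event, over all joint distributions that agree with the network.

There are two standard meanings of agreement. Under \emph{strong independence}, one picks a distribution from each local set and multiplies. Under \emph{epistemic irrelevance}~\cite{walley,cozman,debock}, one only requires that the law of each variable, given all its non-descendants, lie in the set selected by its parents. The second model allows for mild dependence that the graph does not show, and its members need not factorize.

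Each meaning has one well-known tractable case. Under strong independence, the 2U algorithm handles polytrees with binary variables~\cite{twou}. Under epistemic irrelevance, message passing handles trees, in which each node has at most one parent~\cite{trees}. Is there an analogue of 2U under epistemic irrelevance? Mau\'a, de Campos, Benavoli, and Antonucci point out this gap in their complexity classification, and leave it open~\cite{uai,jair}. If there is no analogue, how hard is the problem? We answer both questions.

\subsection{Contribution}

We prove that, on a binary polytree under epistemic irrelevance, it is EXP-complete to decide whether the upper probability of a single variable exceeds $1/2$ (Theorem~\ref{thm:main}). This is the test that a credal classifier uses to decide whether a label can be discarded. Since inference on any graph is in EXP, the theorem also closes the gap between the known upper and lower bounds for all the larger classes in Table~\ref{tab:summary}.

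\begin{table}[h]
\centering
\caption{Complexity of exact inference. Earlier results are from~\cite{twou,trees,dcc05,uai,jair}.}
\label{tab:summary}
\begin{tabular}{llll}
\hline
Networks & Strong & Epistemic, earlier & Epistemic, this paper\\
\hline
Trees & NP-hard & P & \\
Binary polytrees & P & open & EXP-complete\\
Polytrees, at most three values & NP-hard & NP-hard & EXP-complete\\
All networks & $\mathrm{NP}^{\mathrm{PP}}$-complete & $\mathrm{NP}^{\mathrm{PP}}$-hard & EXP-complete\\
\hline
\end{tabular}
\end{table}

The separation between the two meanings rests on no complexity assumption. On the same inputs, one admits a polynomial-time algorithm and the other provably does not. We also show that the lower bound survives if the irrelevance assessments are made symmetric (Theorem~\ref{thm:sym}).

Two obstacles are particular to binary polytrees. First, a binary root only imposes inequalities between two joint probabilities, whereas we need equations of the form $x+x'=x''$. We obtain these from a single edge $Q\to A$, although the rest of the tree cannot read $Q$. Second, each edge carries only one bit, so the tree cannot evaluate a general circuit. We get around this with a nearly fair root. Its small bias may depend on the other roots, which lets it take an absolute value, and a suitable average of absolute values detects whether a linear equation holds.

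Our result concerns exact inference and approximation to a requested number of bits. The gap in the reduction is exponentially small, so it does not address approximation with inverse-polynomial error.

\subsection{Related Works}

The closest work is that of Mau\'a et al.~\cite{uai,jair}. They prove NP-hardness for polytrees with ternary variables, and $\mathrm{NP}^{\mathrm{PP}}$-hardness for general graphs. Their reductions use vacuous roots and precise inner nodes, a setting in which the two meanings give the same answer. On binary polytrees that setting is solved by 2U. A lower bound there has to use joint distributions outside the strong model.

The description of the epistemic model by an exponentially large linear program is due to Cozman~\cite{cozman}. De Bock~\cite{debock} presents it without positivity assumptions, together with marginalization properties and recursive algorithms for special queries. Lemma~\ref{lem:anc} below is a property of this kind, and we prove it for completeness. The symmetric model is studied by de Campos and Cozman~\cite{dcc07}, who use multilinear programming.

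Exponentially large linear programs also arise for no-signaling proof systems. Ito, Kobayashi, and Watrous~\cite{ikw} prove EXP-hardness there with a doubly exponentially small gap. Such a gap is too small for us, because our construction perturbs the constraints. Kalai, Raz, and Rothblum~\cite{krr} obtain a large gap using low-degree extensions, and Kalai, Raz, and Regev~\cite{krreg} draw consequences for linear programming. Our starting point, Theorem~\ref{thm:add}, is a weak version of these results. Its proof is an adaptation of the argument of~\cite{krr}, written for a Sherali--Adams relaxation~\cite{sa}, and we claim no novelty for it.

We borrow two smaller devices. A slight tilt of a product distribution changes its full conditionals only slightly, a fact used for weak random sources in~\cite{rvw}. Many integer equations can be packed into one, as in the classical reduction to knapsack~\cite{karp}.

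\subsection{Notations}

In a directed acyclic graph, $\Pa(v)$ is the set of parents of $v$. The set $\ND(v)$ consists of the nodes other than $v$ and its descendants, and so it contains $\Pa(v)$. A set of nodes is \emph{ancestral} if it contains the parents of all its members. A \emph{root} has no parent and a \emph{sink} has no child. For bit strings, $y\le y'$ is the coordinatewise order and $|y|$ is the number of ones. We write $\mathbb{I}[\cdot]$ for an indicator. All numbers in an input are rational and are written in binary. EXP is the class of languages decidable in deterministic time $2^{\mathrm{poly}}$, and reductions are polynomial-time many-one.

\subsection{Organization}

Section~\ref{sec:net} defines the model and states the main theorem. Section~\ref{sec:add} describes the problem we reduce from. Section~\ref{sec:core} encodes it in a network with one edge, and Section~\ref{sec:read} completes this network to a polytree. Section~\ref{sec:sym} treats epistemic independence, and Section~\ref{sec:conc} concludes.

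\section{Credal Networks}
\label{sec:net}

For a binary variable, a closed convex set of distributions is an interval of probabilities.

\begin{framed}
\begin{definition}
A \emph{binary credal network} $\cN$ consists of a directed acyclic graph, a variable $X_v\in\{0,1\}$ for each node $v$, and a nonempty closed interval $K_v(x_{\Pa(v)})\subseteq[0,1]$ for each $v$ and each $x_{\Pa(v)}$. A node is \emph{precise} if all its intervals are points, and \emph{imprecise} otherwise.

The \emph{epistemic extension} $\cE(\cN)$ is the set of joint distributions $P$ such that, for every $v$,
\begin{equation}
\label{eq:ext}
P(X_v=1\mid x_{\ND(v)})\in K_v(x_{\Pa(v)})\quad\text{whenever }P(x_{\ND(v)})>0.
\end{equation}
The \emph{upper probability} $\overline{P}$ of an event is its maximum probability over $\cE(\cN)$.
\end{definition}
\end{framed}

We often rename the two values of a variable, for example as $\pm1$. To see how~\eqref{eq:ext} differs from factorization, take two roots $D,X\in\{\pm1\}$, each with interval $[\frac{1-\delta}{2},\frac{1+\delta}{2}]$. A product distribution has $\bE[DX]\le\delta^2$. The distribution $P(d,x)=(1+\delta dx)/4$ satisfies~\eqref{eq:ext} and has $\bE[DX]=\delta$.

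We can now state the main result.

\begin{framed}
\begin{theorem}
\label{thm:main}
Given a binary credal network and a variable $T$ in it, deciding whether $\overline{P}(T=1)>1/2$ is EXP-complete. It remains EXP-hard under all of the following restrictions together.
\begin{enumerate}
\item The graph is a polytree in which each node has at most two parents and at most one child, and $T$ is the only sink.
\item Every interval is contained in $(0,1)$.
\item Every non-root node is precise, except for one node whose only parent is a root.
\item The input includes a rational $\epsilon>0$, with the promise that $|\overline{P}(T=1)-1/2|\ge\epsilon$.
\end{enumerate}
\end{theorem}
\end{framed}

Membership in EXP is known~\cite{cozman,debock}. After multiplication by $P(x_{\ND(v)})$, the conditions~\eqref{eq:ext} are linear, so $\overline{P}(T=1)$ is the value of a linear program of exponential size. The same holds for variables with more values, when the local sets are polytopes given by their vertices. It also holds with evidence $e$ of positive lower probability: a posterior bound is compared with $\theta$ by maximizing $P(T=1,e)-\theta P(e)$. This gives the upper bounds in the last column of Table~\ref{tab:summary}. Hardness is proved in Section~\ref{sec:proof}.

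\begin{framed}
\begin{corollary}
There is a constant $c>0$ such that no deterministic algorithm solves the restricted problem of Theorem~\ref{thm:main} in time $O(2^{s^c})$ on inputs of length $s$.
\end{corollary}
\end{framed}
\begin{IEEEproof}
By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^{|w|})$ on words $w$. Its reduction to our problem produces inputs of length at most $|w|^b$, for some constant $b$ and all long $w$. Take $c=1/(2b)$.
\end{IEEEproof}

\subsection{Ancestral Sets and Read-Once Formulas}

Intervals are convex, so~\eqref{eq:ext} remains true if we condition on any set of nodes between $\Pa(v)$ and $\ND(v)$. We call this fact \emph{averaging}. For an ancestral set $I$, let $\cN_I$ be the network restricted to $I$.

\begin{framed}
\begin{lemma}
\label{lem:anc}
Let $I$ be an ancestral set.
\begin{enumerate}
\item The marginal on $I$ of any $P\in\cE(\cN)$ lies in $\cE(\cN_I)$.
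\item Let $P'\in\cE(\cN_I)$. For each $v\notin I$, let $k_v$ be a conditional distribution with $k_v(1\mid x_{\Pa(v)})\in K_v(x_{\Pa(v)})$. Then $P(x)=P'(x_I)\prod_{v\notin I}k_v(x_v\mid x_{\Pa(v)})$ lies in $\cE(\cN)$.
\item If all nodes outside $I$ are precise, every $P\in\cE(\cN)$ has this form.
\end{enumerate}
\end{lemma}
\end{framed}
\begin{IEEEproof}
Part 1 is averaging. For part 2, fix $v$ and sum out its descendants outside $I$, in reverse topological order. If $v\notin I$, these are all its descendants, and $x_v$ now occurs only in $k_v$. If $v\in I$, the remaining factors $k_w$ involve neither $v$ nor its descendants, so the conditional probability in~\eqref{eq:ext} equals the corresponding one under $P'$. For part 3, apply the chain rule in a topological order that lists $I$ first, and use averaging.
\end{IEEEproof}

A \emph{read-once formula} in some binary variables is a binary tree whose inner vertices are labeled $+$ or $\times$. Each leaf is a rational constant or a rational-valued function of one variable, and each variable occurs at exactly one leaf. Precise binary nodes can evaluate such a formula in expectation.

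\begin{framed}
\begin{lemma}
\label{lem:formula}
Let $\cN_0$ be a binary credal network in which each node has at most two parents and at most one child. Let $F$ be a read-once formula in its sinks. In polynomial time, one can compute an integer $W>0$ and add precise nodes, with probabilities in $[1/4,3/4]$, so that the resulting network satisfies restriction 1 of Theorem~\ref{thm:main} and
\begin{equation}
\overline{P}(T=1)=\frac12+\frac{1}{2W}\max_{P\in\cE(\cN_0)}\bE_P[F].
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
For each vertex $g$ of the formula, add a node $S_g\in\{\pm1\}$ and define an integer $W_g$. We specify a node by its mean given its parents.
\begin{itemize}
\item At a leaf $\varphi$, put $W_g=2\lceil1+\max|\varphi|\rceil$ and use the mean $\varphi/W_g$. The parent is the variable of the leaf, if there is one.
\item At a sum of $g_1$ and $g_2$, put $W_g=2(W_{g_1}+W_{g_2})$ and use the mean $(W_{g_1}S_{g_1}+W_{g_2}S_{g_2})/W_g$.
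\item At a product, put $W_g=2W_{g_1}W_{g_2}$ and use the mean $S_{g_1}S_{g_2}/2$.
\end{itemize}
All means lie in $[-1/2,1/2]$, and all numbers have polynomial length. By Lemma~\ref{lem:anc}, the new epistemic extension consists exactly of the members of $\cE(\cN_0)$ multiplied by the new tables. Given the values $x$ of the nodes of $\cN_0$, disjoint subformulas are therefore independent. Induction gives $\bE[S_g\mid x]=F_g(x)/W_g$, where $F_g$ is the subformula at $g$. Let $T$ and $W$ belong to the output vertex.
\end{IEEEproof}

It therefore suffices to show that maximizing the expectation of a read-once formula is hard. The next section gives the source of this hardness.

\section{Additive Systems}
\label{sec:add}

We call the strings in $\{0,1\}^\ell$ \emph{names}, and write $\zero$ and $\one$ for the all-zero and all-one names.

\begin{framed}
\begin{definition}
An \emph{additive system} is a set $R$ of triples of names that contains $(i,\zero,i)$ and $(\zero,i,i)$ for every name $i$. It is given by a Boolean circuit that decides membership. The \emph{error} of a nonnegative vector $x$, indexed by names, is
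\begin{equation}
\err(x)=\sum_{(i,j,k)\in R}|x_i+x_j-x_k|.
\end{equation}
\end{definition}
\end{framed}

The triple $(\zero,\zero,\zero)$ shows that $x_\zero\le\err(x)$. The coordinate $x_\one$ sets the scale of a solution.

\begin{framed}
\begin{theorem}[after~\cite{krr}]
\label{thm:add}
Let $\cL\in\mathrm{EXP}$. From a word $w$, one can compute in polynomial time an additive system $R$ and a rational $\gamma\in(0,1)$ such that the following hold.
\begin{enumerate}
\item If $w\in\cL$, some vector $x$ with entries in $\{0,1\}$ has $\err(x)=0$ and $x_\one=1$.
\item If $w\notin\cL$, every nonnegative vector $x$ has $\err(x)\ge\gamma x_\one$.
\end{enumerate}
\end{theorem}
\end{framed}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

What matters is that $\gamma$ has polynomially many bits. We can thus write down perturbations that are much smaller than $\gamma$. We next encode an additive system in an epistemic extension.

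\section{The Core Network}
\label{sec:core}

\begin{framed}
\begin{definition}
Let $n=6\ell$. The \emph{core} $\cC$ has roots $Y_1,\ldots,Y_n$, each with interval $[1/2,1]$, a root $Q$ with interval $\{1/2\}$, and a child $A$ of $Q$. The interval of $A$ is $[0,1]$ if $Q=0$, and $[0,1/2]$ if $Q=1$.

For $0<\delta<1/4$, the \emph{perturbed core} $\cC_\delta$ replaces each interval $[l,r]$ of $\cC$ by $[l-\delta,r+\delta]\cap[\delta,1-\delta]$.
\end{definition}
\end{framed}

Write $u_{qa}(y)=P(Y=y,Q=q,A=a)$. The conditions~\eqref{eq:ext} at the nodes $Y_j$, $Q$, and $A$ of $\cC$ are, respectively,
\begin{align}
u_{qa}(y)&\le u_{qa}(y')\qquad\text{for all }y\le y'\text{ and all }q,a,\label{eq:c1}\\
u_{00}(y)+u_{01}(y)&=u_{10}(y)+u_{11}(y),\label{eq:c2}\\
u_{11}(y)&\le u_{10}(y).\label{eq:c3}
\end{align}
In the final polytree, $Q$ will have no child besides $A$. The objective can thus depend only on the \emph{visible masses}
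\[
p_a(y)=P(Y=y,A=a)=u_{0a}(y)+u_{1a}(y).
\]
By~\eqref{eq:c2}, there is one more degree of freedom at each address $y$, namely
\[
h(y)=u_{10}(y)-u_{00}(y)=u_{01}(y)-u_{11}(y).
\]
We have $p_1-p_0=2h-2(u_{10}-u_{11})$. Nonnegativity and~\eqref{eq:c3} therefore give
\begin{equation}
\label{eq:h1}
\tfrac12\big(p_1(y)-p_0(y)\big)\le h(y)\le\min\{p_0(y),p_1(y)\}.
\end{equation}
Applying~\eqref{eq:c1} to each of the two expressions for $h$ gives
\begin{equation}
\label{eq:h2}
|h(y')-h(y)|\le p_a(y')-p_a(y)\qquad\text{for }y\le y'\text{ and }a\in\{0,1\}.
\end{equation}
So if $h$ rises and then falls along a chain of addresses, the visible masses must grow by the total variation of $h$. This is how we perform an addition.

\subsection{Encoding One Equation}

Split an address into three registers of $2\ell$ bits. The codeword $\langle i\rangle$ of a name $i$ is $i$ followed by its complement, and it has exactly $\ell$ ones. We write $0$ for an all-zero register, which is not a codeword. A triple $r=(i,j,k)$ determines five distinct addresses:
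\begin{gather*}
y^1=(\langle i\rangle,0,0),\qquad y^2=(0,\langle j\rangle,0),\qquad y^3=(0,0,\langle k\rangle),\\
y^{12}=(\langle i\rangle,\langle j\rangle,0),\qquad y^{123}=(\langle i\rangle,\langle j\rangle,\langle k\rangle).
\end{gather*}
Put $\alpha_i=p_0(y^1)/2$, $\beta_j=p_0(y^2)$, and $\omega_k=p_0(y^3)/2$. Each of these depends only on the name in its subscript. Define
\begin{gather*}
\pi_2=3p_0(y^2)-p_1(y^2),\qquad \pi_{12}=p_1(y^{12})-p_1(y^2),\qquad \pi_{123}=p_0(y^{123})-p_0(y^3),\\
\Pi_r=p_1(y^1)+p_1(y^3)+\pi_2+2\pi_{12}+2\pi_{123},\\
d_r=\omega_k-\alpha_i-\beta_j,\qquad \Lambda_r=d_r+\Pi_r.
\end{gather*}
The quantity $\Lambda_r$ is linear in the visible masses, yet it bounds an absolute value.

\begin{framed}
\begin{lemma}
\label{lem:sound}
For every $P\in\cE(\cC)$ and every triple $r$, we have $\Lambda_r\ge|d_r|$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
We have $\pi_2\ge0$ by~\eqref{eq:h1}, and $\pi_{12},\pi_{123}\ge0$ by~\eqref{eq:c1}. Hence $\Pi_r\ge0$ and $\Lambda_r\ge d_r$.

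From~\eqref{eq:h1}, we get $h(y^2)\ge\beta_j-\pi_2/2$. Using~\eqref{eq:h1} again, and~\eqref{eq:h2} for $y^2\le y^{12}$ and $y^3\le y^{123}$, we obtain
\[
h(y^1)\le p_1(y^1),\qquad h(y^{12})\ge\beta_j-\pi_2/2-\pi_{12},\qquad h(y^{123})\le p_1(y^3)+\pi_{123}.
\]
Now apply~\eqref{eq:h2}, with $a=0$, to both steps of the chain $y^1\le y^{12}\le y^{123}$:
\begin{align*}
2\omega_k+\pi_{123}-2\alpha_i&=p_0(y^{123})-p_0(y^1)\\
&\ge2h(y^{12})-h(y^1)-h(y^{123})\\
&\ge2\beta_j-\pi_2-2\pi_{12}-p_1(y^1)-p_1(y^3)-\pi_{123}.
\end{align*}
This says that $2d_r\ge-\Pi_r$, which is $\Lambda_r\ge-d_r$.
\end{IEEEproof}

\subsection{Encoding the System}

For an additive system $R$, define the total penalty $\Lambda=\beta_\zero+\sum_{r\in R}\Lambda_r$. The next lemma shows that the equations do not interfere with one another.

\begin{framed}
\begin{lemma}
\label{lem:system}
The following statements hold.
\begin{enumerate}
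\item Every $P\in\cE(\cC)$ satisfies $\err(\beta)\le5\cdot2^{3\ell}\Lambda$.
\item Suppose $x$ has entries in $\{0,1\}$, $\err(x)=0$, and $x_\one=1$. Then some $P\in\cE(\cC)$ has $\Lambda=0$ and $\beta_\one\ge2^{-n-4}$.
\end{enumerate}
\end{lemma}
\end{framed}
\begin{IEEEproof}
(1) For $(i,j,k)\in R$, expanding the definitions gives
\[
\beta_i+\beta_j-\beta_k=\beta_\zero+d_{(i,\zero,i)}-d_{(\zero,i,i)}+d_{(\zero,k,k)}-d_{(i,j,k)}.
\]
All four triples are in $R$. By Lemma~\ref{lem:sound}, each of the five terms has absolute value at most $\Lambda$. There are at most $2^{3\ell}$ triples.

(2) For a register value $s$, let $f(s)=x_i$ if $s=\langle i\rangle$, let $f(s)=1$ if $|s|>\ell$, and let $f(s)=0$ otherwise. Put $g(s)=f(s)+\mathbb{I}[s\ne0]$. Both functions are nondecreasing and vanish at $0$. For $y=(s_1,s_2,s_3)$, abbreviate $\alpha=g(s_1)$, $\beta=f(s_2)$, $\omega=g(s_3)$, and $\mu=\max\{\omega,\alpha+\beta,2\beta\}$. Define unnormalized masses by
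\begin{equation}
(u_{00},u_{01},u_{10},u_{11})(y)=
\begin{cases}
(\alpha,\,2\beta,\,\alpha+\beta,\,\beta)&\text{if }s_3=0,\\
(\omega,0,\omega,0)&\text{if }s_3\ne0\text{ and }s_1=s_2=0,\\
(\mu,\mu,\mu,\mu)&\text{otherwise.}
\end{cases}
\end{equation}
Conditions~\eqref{eq:c2} and~\eqref{eq:c3} hold in each case, and~\eqref{eq:c1} holds within each case. Increasing $y$ can only move it to a later case. A move from the first case to the second starts at the all-zero address, where all masses vanish. A move to the third case respects~\eqref{eq:c1}, because every entry at every address is at most $\mu$, and $\mu$ is nondecreasing.

Let $r=(i,j,k)\in R$. The visible masses $(p_0,p_1)$ at $y^1$, $y^2$, and $y^3$ are
\[
(2x_i+2,\,0),\qquad(x_j,\,3x_j),\qquad(2x_k+2,\,0).
\]
Thus $d_r=(x_k+1)-(x_i+1)-x_j=0$ and $\pi_2=0$. We have $p_1(y^{12})=3x_j$, so $\pi_{12}=0$. At $y^{123}$,
\[
\mu=\max\{x_k+1,\;x_i+x_j+1,\;2x_j\}=x_k+1,
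\]
so $\pi_{123}=0$. Hence $\Lambda_r=0$. Also $\beta_\zero=x_\zero=0$ and $\beta_\one=1$. Every mass is at most $3$, so the total is at most $12\cdot2^n$. Normalizing proves the claim.
\end{IEEEproof}

\subsection{Perturbing the Core}

We will need slack in the intervals. Its effect on the extension is controlled by the following lemma.

\begin{framed}
\begin{lemma}
\label{lem:round}
Every $P\in\cE(\cC_\delta)$ is within total variation distance $2^{2n+5}\delta$ of a member of $\cE(\cC)$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
The masses of $P$ violate~\eqref{eq:c2} and~\eqref{eq:c3} by at most $2\delta$. The same holds for~\eqref{eq:c1} when $y$ and $y'$ differ in one bit. At each address, add at most $2\delta$ to $u_{00}$ or to $u_{10}$, so that~\eqref{eq:c2} holds exactly. All the violations just listed are now at most $4\delta$. Next, add $4\delta(1+|y|)(2,1,2,1)$ to $(u_{00},u_{01},u_{10},u_{11})(y)$. This preserves~\eqref{eq:c2}, and restores~\eqref{eq:c1} and~\eqref{eq:c3}. The total mass added is at most $26(n+1)2^n\delta\le2^{2n+5}\delta$. After normalization, the distance from $P$ is at most this amount.
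\end{IEEEproof}

For a randomized Boolean circuit $\Psi$ with input $o=(y,a)$, let $\acc(o)$ be its acceptance probability, and let $\acc(P)=\bE_P[\acc(Y,A)]$. We summarize this section in terms of such a circuit.

\begin{framed}
\begin{theorem}
\label{thm:core}
Let $\cL\in\mathrm{EXP}$. From a word $w$, one can compute in polynomial time a core $\cC$, a randomized circuit $\Psi$, and a rational $\tau\in(0,1)$ such that the following hold for every $0<\delta\le2^{-2n-7}\tau$.
\begin{enumerate}
\item If $w\in\cL$, some $P^*\in\cE(\cC)$ has all its masses at least $2\delta$ and has $\acc(P^*)\ge\frac12+\frac34\tau$.
\item If $w\notin\cL$, every $P\in\cE(\cC_\delta)$ has $\acc(P)\le\frac12+\frac14\tau$.
\end{enumerate}
\end{theorem}
\end{framed}
\begin{IEEEproof}
Take $R$ and $\gamma$ from Theorem~\ref{thm:add}. Let $B$ be the least power of two with $B\ge5\cdot2^{3\ell}/\gamma$, and put $J=\beta_\one-B\Lambda$. By Lemma~\ref{lem:system}, the maximum of $J$ over $\cE(\cC)$ is at least $2^{-n-4}$ if $w\in\cL$, and is at most $0$ if $w\notin\cL$.

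Write $J=\sum_rJ_r$, where the sum is over all $2^{3\ell}$ triples. Here $J_r=-B\Lambda_r$ for $r\in R$ and $J_r=0$ otherwise, except that $\beta_\one-B\beta_\zero$ is added to $J_{(\zero,\zero,\zero)}$. Let $\varphi_r(y,a)$ be the coefficient of $p_a(y)$ in $J_r$. It is computable in polynomial time, is a multiple of $1/2$, and has absolute value at most $4B$. The circuit $\Psi$ draws a uniform triple $r$ and a uniform integer in $\{0,\ldots,16B-1\}$. It accepts if that integer is less than $8B+2\varphi_r(y,a)$. Then, for every distribution $P$,
\[
\acc(P)=\frac12+\frac{J}{2^{3\ell+3}B}.
\]
Put $\tau=2^{-n-3\ell-7}/B$. If $w\notin\cL$, then $\acc\le1/2$ on $\cE(\cC)$, and Lemma~\ref{lem:round} gives part 2. If $w\in\cL$, some member of $\cE(\cC)$ has $\acc\ge1/2+\tau$. The uniform distribution also lies in the convex set $\cE(\cC)$. Mixing it in with weight $2^{n+3}\delta\le\tau/4$ gives part 1.
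\end{IEEEproof}

Attaching the gates of $\Psi$ to the core would create undirected cycles. In the next section, we replace $\Psi$ by a read-once formula.

\section{Reading a Circuit through Binary Nodes}
\label{sec:read}

\subsection{Acceptance Probabilities as Absolute Values}

The expectation of a read-once formula under a product distribution is easy to compute. Its expected absolute value is far more expressive. In the lemma below, a \emph{coin} is an auxiliary binary variable.

\begin{framed}
\begin{lemma}
\label{lem:abs}
Given a randomized circuit $\Psi$ with input $o$, one can compute the following in polynomial time: a list of coins $\xi$, a product distribution $\nu$ on them with rational probabilities in $(0,1)$, a read-once formula $G(o,\xi)$, an integer $M$ with $|G|\le2M$, and rationals $c$ and $\kappa>0$. They satisfy
\begin{equation}
\label{eq:abs}
\bE_{\xi\sim\nu}\,|G(o,\xi)|=c+\kappa\,\acc(o)\qquad\text{for every }o.
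\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
The proof has three steps.

\textbf{(A) One equation.} We may assume that $\Psi$ has $e$ input bits and consists of $s$ NAND gates. For each input $o_j$, take a fair coin $o'_j\in\{0,1\}$ and a coin $t_j$ that equals $2$ with probability $1/3$ and $-1$ with probability $2/3$. Take a fair coin for each random bit of $\Psi$. For each gate, take two fair coins $g,g'\in\{0,1\}$, which stand for its output and a slack bit. Consider the residuals
\begin{equation}
t_j(2o_j-1)-(4o'_j-2),\qquad g_1+g_2+2g-g'-2,\qquad g_{\mathrm{out}}-1.
\end{equation}
There is one residual of the first kind for each input, and one of the second kind for each gate. Here $g_1,g_2$ are the coins for the two wires entering the gate, with $o'_j$ used for the $j$th input wire. The coin $g_{\mathrm{out}}$ stands for the output of $\Psi$.

A residual of the first kind vanishes exactly when $t_j=2$ and $o'_j=o_j$. Given $g_1,g_2$, a residual of the second kind vanishes for exactly one pair $(g,g')$, and this pair has $g=\mathrm{NAND}(g_1,g_2)$. All residuals are integers of absolute value at most $4$. Number them, multiply the $i$th by $5^i$, and call the sum $z$. Then $z=0$ exactly when all residuals vanish. Hence
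\begin{equation}
\label{eq:zero}
\Pr_\nu[z=0]=6^{-e}4^{-s}\,\acc(o).
\end{equation}

\textbf{(B) The second moment does not depend on $o$.} Collecting terms gives
\[
z=\sum_jc_jt_j(2o_j-1)+z',
\]
where the $c_j$ are integers and $z'$ is an affine function of the fair coins alone. This is a read-once formula. The $t_j$ are independent of each other and of $z'$, with mean $0$ and variance $2$. Since $(2o_j-1)^2=1$, we get
\begin{equation}
\label{eq:second}
\bE_\nu[z^2]=2\sum_jc_j^2+\bE_\nu[(z')^2].
\end{equation}
This number is the same for all $o$, and is computable in polynomial time.

\textbf{(C) A random shift.} Choose $M=2^b$, with $b$ polynomially bounded, such that $|z|\le M$ always. Using new coins, put
\[
H=\sigma\Big(1+\rho\sum_{i=0}^{b-1}2^i\eta_i\Big).
\]
Here $\sigma\in\{\pm1\}$ and $\eta_i\in\{0,1\}$ are fair, and $\rho\in\{0,1\}$ equals $1$ with probability $2M/(2M+1)$. The law of $H$ puts mass $1/(2M+1)$ on each nonzero integer in $[-M,M]$, and an extra $1/(4M+2)$ on each of $\pm1$. For a fixed integer $z$ with $|z|\le M$, it follows that
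\begin{align}
(2M+1)\,\bE_H|z-H|&=\sum_{i=-M}^{M}|z-i|+\Big(\frac{|z-1|+|z+1|}{2}-|z|\Big)\nonumber\\
&=z^2+M(M+1)+\mathbb{I}[z=0].\label{eq:shift}
\end{align}
Let $G=z-H$. This is a read-once formula with $|G|\le2M$. Averaging~\eqref{eq:shift}, and using~\eqref{eq:zero} and~\eqref{eq:second}, gives~\eqref{eq:abs} with
\[
c=\frac{\bE_\nu[z^2]+M(M+1)}{2M+1},\qquad\kappa=\frac{6^{-e}4^{-s}}{2M+1}.
\]
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

One more root supplies the absolute value in~\eqref{eq:abs}.

\begin{IEEEproof}
Fix $\cL\in\mathrm{EXP}$ and a word $w$. Take $\cC,\Psi,\tau$ from Theorem~\ref{thm:core}, and apply Lemma~\ref{lem:abs} to $\Psi$. Let $N$ be the number of coins, and let $\nu_{\min}$ be the least probability of a value of a coin. Put
\begin{equation}
\delta=\min\Big\{2^{-2n-7}\tau,\ \frac{\kappa\tau}{16MN},\ \frac{\nu_{\min}}{2}\Big\}.
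\end{equation}
Let $\cN_0$ consist of the perturbed core $\cC_\delta$ and the following isolated roots.
\begin{itemize}
\item Each coin is a root, whose interval has radius $\delta$ around its probability under $\nu$.
\item There is a root $D\in\{\pm1\}$ with interval $[\frac{1-\delta}{2},\frac{1+\delta}{2}]$.
\end{itemize}
The sinks of $\cN_0$ are all its nodes except $Q$. Define a read-once formula in these sinks by
\begin{equation}
F=D\cdot G\big((Y,A),\xi\big)-\delta\Big(c+\frac{\kappa(1+\tau)}{2}\Big).
\end{equation}

\textbf{(A) Suppose $w\in\cL$.} Take $P^*$ from Theorem~\ref{thm:core}, and define
\begin{equation}
P(y,q,a,\xi,d)=P^*(y,q,a)\,\nu(\xi)\,\frac{1+\delta\,d\,\mathrm{sgn}\,G((y,a),\xi)}{2}.
\end{equation}
We check that $P\in\cE(\cN_0)$. Given all other nodes, $D$ has mean $\delta\,\mathrm{sgn}\,G$, so~\eqref{eq:ext} holds at $D$.

Let $v\ne D$, and let $P_0$ be the product of $P^*$, $\nu$, and a fair $D$. The marginals of $P$ and $P_0$ on $\ND(v)\cup\{v\}$ differ pointwise by factors in $[1-\delta,1+\delta]$. Fix $x_{\ND(v)}$, let $\lambda_0,\lambda_1$ be the factors for the two values of $X_v$, and let $p=P_0(X_v=1\mid x_{\ND(v)})$. The corresponding conditional probability under $P$ differs from $p$ by
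\[
\frac{p(1-p)\,|\lambda_1-\lambda_0|}{p\lambda_1+(1-p)\lambda_0}\le\frac{\delta}{2(1-\delta)}\le\delta.
\]
If $v$ is a coin, $p$ is the center of its interval. If $v$ is in the core, $p$ lies in its interval in $\cC$. In that case $p$ also lies in $[2\delta,1-2\delta]$, because all masses of $P^*$ are at least $2\delta$. So~\eqref{eq:ext} holds at $v$ in both cases.

By~\eqref{eq:abs}, we have $\bE_P[DG]=\delta(c+\kappa\,\acc(P^*))$. Therefore $\bE_P[F]\ge\delta\kappa\tau/4$.

\textbf{(B) Suppose $w\notin\cL$.} Let $P\in\cE(\cN_0)$. Given all other nodes, the mean of $D$ lies in $[-\delta,\delta]$. Hence $\bE_P[DG]\le\delta\,\bE_P|G|$.

Condition on the core, and reveal the coins one at a time. By averaging, each has conditional probability within $\delta$ of its probability under $\nu$. Coupling them one at a time shows that their conditional joint law is within total variation distance $N\delta$ of $\nu$. The marginal of $P$ on the core lies in $\cE(\cC_\delta)$, by Lemma~\ref{lem:anc}. Using $0\le|G|\le2M$, equation~\eqref{eq:abs}, and Theorem~\ref{thm:core}, we get
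\[
\bE_P|G|\le c+\kappa\Big(\frac12+\frac\tau4\Big)+2MN\delta\le c+\kappa\Big(\frac12+\frac{3\tau}{8}\Big).
\]
Therefore $\bE_P[F]\le-\delta\kappa\tau/8$.

\textbf{(C) The polytree.} Apply Lemma~\ref{lem:formula} to $\cN_0$ and $F$, and put $\epsilon=\delta\kappa\tau/(16W)$. The resulting network has $\overline{P}(T=1)\ge1/2+\epsilon$ if $w\in\cL$, and $\overline{P}(T=1)\le1/2-\epsilon$ otherwise. It satisfies restriction 1, all its intervals lie in $(0,1)$, and its only imprecise non-root node is $A$. Every step takes polynomial time.
\end{IEEEproof}

We next show that these networks are hard for the symmetric model as well.

\section{Epistemic Independence}
\label{sec:sym}

Let $U(v)=\ND(v)\setminus\Pa(v)$. Epistemic irrelevance says that, given the parents of $v$, observing $X_{U(v)}$ leaves the set of possible laws of $X_v$ equal to its local set. \emph{Epistemic independence} also requires the reverse~\cite{walley,dcc07}. A set $\mathcal{P}$ of positive joint distributions meets the reverse requirement if
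\begin{equation}
\label{eq:rev}
\{P(X_{U(v)}\mid x_v,x_{\Pa(v)}):P\in\mathcal{P}\}=\{P(X_{U(v)}\mid x_{\Pa(v)}):P\in\mathcal{P}\}
\end{equation}
for all $v$, $x_v$, and $x_{\Pa(v)}$. Inference is then carried out over the largest set that meets both requirements.

\begin{framed}
\begin{theorem}
\label{thm:sym}
If $\cN$ satisfies restrictions 1--3 of Theorem~\ref{thm:main}, then the largest set that meets both requirements is $\cE(\cN)$. Hence inference on binary polytrees is also EXP-hard under epistemic independence.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Any set that meets the first requirement is contained in $\cE(\cN)$. The set $\cE(\cN)$ meets it, because it contains every Bayesian network with tables chosen from the intervals. All its members are positive, by restriction 2, averaging, and the chain rule. It remains to check~\eqref{eq:rev}.

If $v$ is precise, then $X_v$ is independent of $X_{U(v)}$ given $X_{\Pa(v)}$ under every member, and~\eqref{eq:rev} follows. If $v$ is imprecise, then either $v$ is a root, or its only parent is a root with no other child. Thus $S=\{v\}\cup\Pa(v)$ and $U=U(v)$ are disjoint ancestral sets. In particular, $S\subseteq\ND(v')$ for all $v'\in U$. By averaging, both sides of~\eqref{eq:rev} are contained in $\cE(\cN_U)$. Conversely, part 2 of Lemma~\ref{lem:anc} extends any member of $\cE(\cN_U)$ to a member of $\cE(\cN)$ in which $X_S$ is independent of $X_U$. So both sides equal $\cE(\cN_U)$.
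\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

We showed that exact inference under epistemic irrelevance is EXP-complete on binary polytrees. The 2U algorithm therefore has no epistemic analogue, and binary polytrees are as hard as arbitrary networks under polynomial-time reductions. The reduction placed an additive system in the extension of a network with one edge, and then read it out with a nearly fair root and a tree of precise nodes. The same networks are hard under epistemic independence.

Our construction uses exponentially narrow intervals. It would be interesting to know whether EXP-hardness persists on binary polytrees when all endpoints come from a fixed finite set.

\appendix[Proof of Theorem~\ref{thm:add}]

We follow the idea of~\cite{krr}. Each row of a computation tableau is extended to a low-degree polynomial. If a row is correct at a few random points, it is very unlikely to be wrong at any fixed point. Errors then add, rather than multiply, from row to row.

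\subsection{The Tableau and Its Rules}

Take a deterministic one-tape machine for $\cL$. For some $m$ polynomial in $|w|$, its run is described by rows $t=0,\ldots,2^m$, each a cyclic tape of $2^m$ symbols from a fixed alphabet $\Gamma$. A symbol records the tape content and, if the head is present, the state. Each symbol is a fixed function $\Delta$ of the three symbols above it. We arrange that position $0$ of the last row holds a special symbol $\mathsf{yes}$ exactly when $w\in\cL$.

Choose a prime field $\bF$ of size $O(m)$ with $|\bF|>\max\{2m,|\Gamma|\}$. Identify $\Gamma$ with a subset of $\bF$, and extend $\Delta$ to $\bF^3$ by zero. Row $t$ is a function $\{0,1\}^m\to\bF$; let $f_t:\bF^m\to\bF$ be its multilinear extension. A \emph{cell} is a pair $(t,z)$ with $z\in\bF^m$, and its \emph{correct value} is $f_t(z)$. We impose the following rules on an assignment $\sigma$ of field elements to cells.
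\begin{itemize}
\item[(R1)] For $z\in\{0,1\}^m$ with cyclic neighbors $z^-$ and $z^+$, we require $\sigma(0,z)=f_0(z)$ and
\[
\sigma(t+1,z)=\Delta\big(\sigma(t,z^-),\sigma(t,z),\sigma(t,z^+)\big).
\]
\item[(R2)] If $z_i$ is the first coordinate of $z$ outside $\{0,1\}$, we require
\[
\sigma(t,z)=(1-z_i)\,\sigma(t,z^{i\leftarrow0})+z_i\,\sigma(t,z^{i\leftarrow1}),
\]
where $z^{i\leftarrow b}$ is $z$ with its $i$th coordinate replaced by $b$.
\item[(R3)] For all $t$, $z$, and $d\ne0$, the map $\lambda\mapsto\sigma(t,z+\lambda d)$ is a polynomial of degree at most $m$.
\item[(R4)] $\sigma(2^m,0)=\mathsf{yes}$.
\end{itemize}
The correct values satisfy (R1)--(R3), and they satisfy (R4) exactly when $w\in\cL$. An assignment $\sigma\in\bF^I$ to a set $I$ of cells is \emph{broken} if it violates a rule whose cells all lie in $I$. This can be tested in time polynomial in $|w|$ and $|I|$, since each such rule is determined by one or two cells of $I$.

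\subsection{A Linear System}

Put $k=4m+16$ and $K=k|\bF|+4$. Introduce a nonnegative unknown $\mu_I(\sigma)$ for each set $I$ of at most $K$ cells and each $\sigma\in\bF^I$. The empty set has a single unknown $\mu_\emptyset$. The equations are
\begin{align}
\sum_{\sigma\in\bF^I:\ \sigma|_{I'}=\sigma'}\mu_I(\sigma)&=\mu_{I'}(\sigma')&&\text{for }I'\subseteq I\text{ and }\sigma'\in\bF^{I'},\label{eq:e1}\\
0&=\mu_I(\sigma)&&\text{for broken }\sigma.\label{eq:e2}
\end{align}
If $w\in\cL$, let $\mu_I$ be the indicator of the correct assignment. This is a solution with entries in $\{0,1\}$ and $\mu_\emptyset=1$.

\begin{framed}
\begin{lemma}
\label{lem:gap}
Let $w\notin\cL$ and $\eta=2^{-k}|\bF|^{-K}$. Every nonnegative $\mu$ with $\mu_\emptyset=1$ violates one of the equations~\eqref{eq:e1} and~\eqref{eq:e2} by more than $\eta$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Suppose not, and put $\varepsilon=2^{-k}$. View each $\mu_I$ as a measure on $\bF^I$. It has total mass at most $2$, and it gives mass at most $\varepsilon$ to broken assignments. If $I'\subseteq I$ and an event depends only on the cells in $I'$, then its masses under $\mu_I$ and $\mu_{I'}$ differ by at most $\varepsilon$.

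For $t\ge0$, let $I_t=\{(t,z^1),\ldots,(t,z^k)\}$, where the points are independent and uniform in $\bF^m$. Different rows use independent points. Let $C_t$ be the event that all cells of $I_t$ have their correct values. Let $I_{-1}=\emptyset$, and let $C_{-1}$ be the sure event. For a fixed cell $c$, define
\[
g_t=\bE\,\mu_{I_t}(C_t),\qquad e_t(c)=\bE\,\mu_{I_t\cup\{c\}}(C_t\text{ holds and }c\text{ is wrong}).
\]
The expectations are over $I_t$. Note that $g_{-1}=1$.

\textbf{(A) Cells of row $t$.} Let $c=(t,z)$. Generate $I_t$ by $z^i=z+\lambda_id^i$, where all choices are independent, $d^i$ is uniform in $\bF^m$, and $\lambda_i$ is uniform in $\bF\setminus\{0\}$. Let
\[
I=\{(t,z+\lambda d^i):\lambda\in\bF,\ 1\le i\le k\}.
\]
This set contains $I_t\cup\{c\}$, has at most $K$ cells, and does not depend on the $\lambda_i$.

Fix the directions and an unbroken $\sigma\in\bF^I$ that is wrong at $c$. For each $i$, the map $\lambda\mapsto\sigma(t,z+\lambda d^i)-f_t(z+\lambda d^i)$ is a polynomial of degree at most $m$ that is nonzero at $0$. This is also true when $d^i=0$. It vanishes at $\lambda_i$ with probability at most $m/(|\bF|-1)\le1/2$. So $\sigma$ satisfies $C_t$ with probability at most $2^{-k}=\varepsilon$. We pay $\varepsilon$ for passing to $I$ and $\varepsilon$ for the broken assignments, and obtain
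\begin{equation}
\label{eq:same}
e_t(c)\le\varepsilon+\varepsilon+2\varepsilon=4\varepsilon.
\end{equation}

\textbf{(B) Cells of row $t+1$.} Let $-1\le t<2^m$, and let $c$ be in row $t+1$. Rule (R1) or (R2) computes $c$ from at most three cells $c_1,c_2,\ldots$. An unbroken assignment that is wrong at $c$ must be wrong at one of them. Passing through the set $I_t\cup\{c,c_1,c_2,\ldots\}$ gives
\[
e_t(c)\le2\varepsilon+\sum_i\big(e_t(c_i)+\varepsilon\big).
\]
Let $b_j$ be the maximum of $e_t(c)$ over the cells of row $t+1$ with exactly $j$ coordinates outside $\{0,1\}$. By (R1) and~\eqref{eq:same}, we have $b_0\le17\varepsilon$; for $t=-1$, the sum above is empty. By (R2), we have $b_j\le2b_{j-1}+4\varepsilon$. Hence $b_j+4\varepsilon\le21\cdot2^j\varepsilon$. Every cell $c$ of row $t+1$ therefore satisfies
\begin{equation}
\label{eq:next}
e_t(c)\le(2^{m+5}-4)\,\varepsilon.
\end{equation}

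\textbf{(C) From one row to the next.} If $C_t$ holds, then either $C_{t+1}$ holds or some cell of $I_{t+1}$ is wrong. Apply this under $\mu_{I_t\cup I_{t+1}}$, and recall that $I_{t+1}$ is independent of $I_t$. By~\eqref{eq:next},
\[
g_t\le g_{t+1}+2\varepsilon+k(2^{m+5}-3)\,\varepsilon\le g_{t+1}+k\,2^{m+5}\varepsilon.
\]

\textbf{(D) The last row.} Since $w\notin\cL$, rule (R4) shows that an unbroken assignment to a set containing $c=(2^m,0)$ is wrong at $c$. So $g_{2^m}\le2\varepsilon+e_{2^m}(c)\le6\varepsilon$. Summing the bounds in (C) yields
\[
1=g_{-1}\le(2^m+1)\,k\,2^{m+5}\varepsilon+6\varepsilon\le k\,2^{2m+7-k}=\frac{4m+16}{2^{2m+9}}<1,
\]
a contradiction.
\end{IEEEproof}

\subsection{Equations with Three Terms}

Encode the unknowns and the equations above canonically by $s$-bit integers, with $s$ polynomial in $|w|$. Each equation $e$ has the form $\sum_{j\in S(e)}\mu_j=\mu_{r(e)}$, where $S(e)$ is empty for~\eqref{eq:e2}. The validity of a code, membership in $S(e)$, and the index $r(e)$ are all computable in polynomial time.

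Introduce an unknown $x_\zero$, and partial sums $\chi_{e,j}$ for each equation $e$ and each $0\le j\le2^s$. Replace $e$ by
\begin{gather*}
x_\zero+x_\zero=\chi_{e,0},\qquad\chi_{e,2^s}+x_\zero=\mu_{r(e)},\\
\chi_{e,j}+\mu_j=\chi_{e,j+1}\quad\text{if }j\in S(e),\qquad\chi_{e,j}+x_\zero=\chi_{e,j+1}\quad\text{if }j\notin S(e),
\end{gather*}
where $0\le j<2^s$. Give all unknowns names of a common polynomial length $\ell$, reserving $\zero$ for $x_\zero$ and $\one$ for $\mu_\emptyset$. Add the triples $(i,\zero,i)$ and $(\zero,i,i)$ for all names $i$. The result is an additive system $R$. Membership in $R$ is decidable in polynomial time, so a circuit for it can be built in polynomial time.

If $w\in\cL$, take the solution given before Lemma~\ref{lem:gap}, together with its partial sums, and set $x_\zero$ and all unused names to zero. All entries are in $\{0,1\}$, the error is zero, and $x_\one=1$.

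If $w\notin\cL$, let $x$ be nonnegative. There is nothing to prove if $x_\one=0$, so we may scale $x$ to have $x_\one=1$. Adding up the equations that replace $e$ shows that $e$ is violated by at most
\[
\err(x)+(2^s+3)\,x_\zero\le(2^s+4)\,\err(x).
\]
Lemma~\ref{lem:gap} now gives $\err(x)\ge\gamma$, where $\gamma=\eta/(2^s+4)$. This number has polynomially many bits, which completes the proof of Theorem~\ref{thm:add}.

\begin{thebibliography}{16}

\bibitem{pearl}
J.~Pearl, \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.

\bibitem{cozman}
F.~G. Cozman, ``Credal networks,'' \emph{Artificial Intelligence}, vol.~120, pp.~199--233, 2000.

\bibitem{walley}
P.~Walley, \emph{Statistical Reasoning with Imprecise Probabilities}. Chapman and Hall, 1991.

\bibitem{debock}
J.~De~Bock, ``Credal networks under epistemic irrelevance,'' \emph{Int. J. Approximate Reasoning}, vol.~85, pp.~107--138, 2017. arXiv:1701.08661.

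\bibitem{twou}
E.~Fagiuoli and M.~Zaffalon, ``2U: An exact interval propagation algorithm for polytrees with binary variables,'' \emph{Artificial Intelligence}, vol.~106, pp.~77--107, 1998.

\bibitem{trees}
G.~de~Cooman, F.~Hermans, A.~Antonucci, and M.~Zaffalon, ``Epistemic irrelevance in credal nets: The case of imprecise Markov trees,'' \emph{Int. J. Approximate Reasoning}, vol.~51, pp.~1029--1052, 2010.

\bibitem{uai}
D.~D. Mau\'a, C.~P. de~Campos, A.~Benavoli, and A.~Antonucci, ``On the complexity of strong and epistemic credal networks,'' in \emph{Proc. UAI}, 2013. arXiv:1309.6845.

\bibitem{jair}
D.~D. Mau\'a, C.~P. de~Campos, A.~Benavoli, and A.~Antonucci, ``Probabilistic inference in credal networks: New complexity results,'' \emph{J. Artificial Intelligence Research}, vol.~50, pp.~603--637, 2014.

\bibitem{dcc05}
C.~P. de~Campos and F.~G. Cozman, ``The inferential complexity of Bayesian and credal networks,'' in \emph{Proc. IJCAI}, 2005.

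\bibitem{dcc07}
C.~P. de~Campos and F.~G. Cozman, ``Computing lower and upper expectations under epistemic independence,'' \emph{Int. J. Approximate Reasoning}, vol.~44, pp.~244--260, 2007.

\bibitem{ikw}
T.~Ito, H.~Kobayashi, and J.~Watrous, ``Quantum interactive proofs with weak error bounds,'' in \emph{Proc. ITCS}, 2012. arXiv:1012.4427.

\bibitem{krr}
Y.~T. Kalai, R.~Raz, and R.~D. Rothblum, ``How to delegate computations: The power of no-signaling proofs,'' in \emph{Proc. STOC}, 2014.

\bibitem{krreg}
Y.~T. Kalai, R.~Raz, and O.~Regev, ``On the space complexity of linear programming with preprocessing,'' in \emph{Proc. ITCS}, 2016.

\bibitem{sa}
H.~D. Sherali and W.~P. Adams, ``A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems,'' \emph{SIAM J. Discrete Mathematics}, vol.~3, pp.~411--430, 1990.

\bibitem{rvw}
O.~Reingold, S.~Vadhan, and A.~Wigderson, ``A note on extracting randomness from Santha--Vazirani sources,'' manuscript, 2004.

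\bibitem{karp}
R.~M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}, pp.~85--103, Plenum, 1972.

\end{thebibliography}

\end{document}
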